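# Odd numbers and unequal ties: the exact consensus threshold of concatenated opinion dynamics with voting feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sequence of Friedkin–Johnsen (FJ) discussions in which an agent refuses to move whenever its opinion is farther than $\tau$ from the last median vote. For opinions in $[0,1]$ on a strongly connected network, $\tau\ge 1/2$ is known to imply consensus. We ask which networks can do with less. For every strongly connected network, we determine the exact threshold above which all initial opinions lead to consensus. It is given by medians of hitting probabilities and does not depend on the stubbornness levels. It equals $1/2$ if the number $n$ of agents is even, and it vanishes precisely on directed cycles of odd length. For undirected networks whose edge weights differ by a factor of at most $n^\alpha$, the smallest threshold has a transition at $\alpha=1$. As $n\to\infty$ through odd values, it tends to $1/2$ if $\alpha\le1$. If $\alpha>1$, it stays bounded away from $1/2$, with all limit points between $1/(2^\alpha+2)$ and $1/(2^\alpha-1)$. Finally, deciding whether a given $\tau$ guarantees consensus is coNP-complete.

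## I. Introduction

Negotiations often take many rounds, and it is natural to ask how the communication between participants should be organized so that they cannot end in deadlock. A standard description of one round is the Friedkin–Johnsen (FJ) model [1], in which agents average their neighbours' opinions while remaining attached to their own starting positions. Sequences of rounds have been studied through self-appraisal [2] and through the concatenated FJ model [3], [4], where each round starts from the outcome of the previous one. The latter has been applied to climate negotiations [5].

Feedback from votes to stubbornness was introduced in [6]. Wang, Swartling Sennhed, Ohlin and Tegling [7] proposed a version in which an agent compromises if its opinion is within $\tau$ of the median, and is intransigent otherwise. They proved that opinions converge on every strongly connected network, and that consensus follows when $\tau$ is at least half the initial opinion range (see also [8]). Their example showing that one half cannot be lowered is a tie between two equally large camps. This example needs an even number of agents and makes no use of the network. We therefore ask: *if such a tie is impossible, how much tolerance can a well-chosen network save, and what must that network look like?*

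We first give a necessary and sufficient condition for consensus from all initial opinions in $[0,1]$, on any strongly connected network (Theorem 1). The resulting threshold is zero exactly on odd directed cycles, while it remains $1/2$ on every undirected network with equal edge weights (Theorem 2). We then determine how unequal the weights of a large undirected network must be. For each fixed $\tau<1/2$, their ratio must grow as a power of $n$ with exponent greater than one. If the weight matrix is symmetric, its spectral gap must also be polynomially smaller than that of the unweighted path (Theorem 3). Weighted paths match these exponents in both limits $\tau\to1/2$ and $\tau\to0$ (Theorem 4). Checking the consensus condition is coNP-complete, even on stars (Theorem 5).

Exact consensus conditions and hardness results are known for other dynamics, including local weighted-median updates [9] and arbitrary switching between stochastic matrices [10]. Hitting probabilities are a standard tool when the stubborn agents are fixed in advance [11], and the limit opinions in [7] have this form. On paths, our question becomes one about sets without approximate arithmetic progressions [12]. Theorem 4 uses the construction of such sets in [13], [14], which rests on Behrend's theorem [15]. The main difficulty is in Theorem 3, where the graph is arbitrary and consensus constrains only the median of each vector of hitting probabilities.

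Section II states the model and the problem, Section III contains the results and proofs, and Section IV concludes.

## II. Preliminaries and problem formulation

### A. Notations

The agents form the set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Vectors are bold, inequalities between them are entrywise, and $d(\mathbf x):=\max_i x_i-\min_i x_i$.

As in the proofs of [7], $\operatorname{Med}(\mathbf x)$ is the middle entry in sorted order if $n$ is odd, and the mean of the two middle entries if $n$ is even. It is monotone, commutes with affine changes of the opinion scale, and satisfies $|\operatorname{Med}(\mathbf x)-\operatorname{Med}(\mathbf y)|\le\|\mathbf x-\mathbf y\|_\infty$.

### B. Basic notions from graph theory

A *network* is a row-stochastic matrix $W=[w_{ij}]$. An agent $j\ne i$ is a *neighbour* of $i$ if $w_{ij}>0$. Every network in this paper satisfies the following.

**Assumption 1.** The graph of $W$ is strongly connected.

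A vector $\mathbf z$ is *harmonic* at $i$ if $z_i=\sum_j w_{ij}z_j$. For nonempty $U\subseteq\mathcal V$, let $\pi^U_i(u)$ be the probability that the Markov chain $W$, started at $i$, first visits $U$ at $u$. Any values on $U$ have a unique extension that is harmonic outside $U$, namely
$$z_i=\sum_{u\in U}\pi_i^U(u)\,z_u. \tag{1}$$
For disjoint nonempty sets $A,B$, let $\mathbf h^{A,B}$ be the extension of the values $0$ on $A$ and $1$ on $B$. Thus $h^{A,B}_i$ is the probability of reaching $B$ before $A$. Braces around singletons are omitted.

The network is *undirected* if $w_{ij}=c_{ij}/\sum_\ell c_{i\ell}$ for some edge weights $c_{ij}=c_{ji}\ge0$. Let $c_{\max}$ and $c_{\min}$ be the largest and smallest positive $c_{ij}$ with $i\ne j$. The *weight ratio* is
$$\kappa(W):=c_{\max}/c_{\min}.$$

Put $\mathcal E(\mathbf f):=\sum_{i<j}c_{ij}(f_i-f_j)^2$. For $a\notin Z$, let $\operatorname{Cap}(a,Z)$ be the minimum of $\mathcal E(\mathbf f)$ subject to $f_a=0$ and $\mathbf f=1$ on $Z$. It is attained at $\mathbf h^{a,Z}$. The *effective resistance* is $R(a,b):=1/\operatorname{Cap}(a,b)$, with $R(a,a):=0$. We use the following standard facts [16, Ch. 2].

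**Lemma 1.** *For an undirected network:*

*(a) $R$ is a metric, and for $a\ne b$,*
$$h_i^{a,b}=\frac12+\frac{R(i,a)-R(i,b)}{2R(a,b)}.$$
*In particular, $|h_u^{a,b}-h_v^{a,b}|\le R(u,v)/R(a,b)$.*

*(b) $\operatorname{Cap}(a,Z\cup Z')\le \operatorname{Cap}(a,Z)+\operatorname{Cap}(a,Z')$.*

*(c) $(f_u-f_v)^2\le R(u,v)\,\mathcal E(\mathbf f)$ for every $\mathbf f$.*

*(d) For $u\ne v$, $R(u,v)\ge1/\sum_{j\ne u}c_{uj}$. If $c_{uv}>0$, then $R(u,v)\le 1/c_{uv}$.*

We write $\mathcal B(a,r):=\{j:R(a,j)<r\}$. If $W$ is symmetric, we take $c_{ij}=w_{ij}$. Its second largest eigenvalue then satisfies
$$1-\lambda_2(W)=\min_{\mathbf f\text{ nonconstant}}\frac{\mathcal E(\mathbf f)}{\sum_i(f_i-\bar f)^2}, \tag{2}$$
where $\bar f$ is the mean of the entries of $\mathbf f$.

### C. The concatenated FJ model with voting feedback

Fix stubbornness levels $\theta_i\in(0,1)$ and an acceptance threshold $\tau\in(0,1)$. Let $\mathbf x(s)$ be the opinions at the start of discussion event $s=0,1,\dots$, and let $\mu(s):=\operatorname{Med}(\mathbf x(s))$ be the latest vote, denoted $\mu(s-1)$ in [7]. Set
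$$\theta_i(s)=\begin{cases}\theta_i&\text{if }|x_i(s)-\mu(s)|\le\tau\quad(i\text{ compromises}),\\ 1&\text{otherwise}\quad(i\text{ is intransigent}).\end{cases}$$
The event ends at the FJ equilibrium, which is the unique solution of
$$x_i(s+1)=\theta_i(s)x_i(s)+(1-\theta_i(s))\sum_jw_{ij}x_j(s+1). \tag{3}$$
With $\Theta(s)=\operatorname{diag}(\theta_1(s),\dots,\theta_n(s))$, this reads $\mathbf x(s+1)=P(s)\mathbf x(s)$, where
$$P(s)=\sum_{\ell\ge0}[(I-\Theta(s))W]^\ell\,\Theta(s). \tag{4}$$
The matrix $P(s)$ is stochastic and has a positive diagonal. Hence the largest opinion never increases and the smallest never decreases. Consensus is therefore equivalent to $d(s):=d(\mathbf x(s))\to0$.

**Example 1.** Let $\tau<1/2$. On a directed ring of four agents, $(0,0,1,1)^\top$ is a fixed point, since everyone is intransigent. On an undirected ring of five agents with equal weights, $(0,0,\frac12,1,1)^\top$ is a fixed point, since the only compromising agent is pulled equally in both directions. On a directed ring of five agents, however, Theorems 1 and 2 show that all initial opinions lead to consensus, no matter how small $\tau>0$ is.

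### D. Problem formulation

**Definition 1.** The pair $(W,\tau)$ *guarantees consensus* if (3) reaches consensus from every $\mathbf x(0)\in[0,1]^n$.

Opinions in an interval of length $D$ are covered by replacing $\tau$ with $\tau/D$. Theorem 1 will show that the definition does not depend on $\theta_1,\dots,\theta_n$.

**Problem 1.** Determine the pairs $(W,\tau)$ that guarantee consensus, and find how unequal the weights of an undirected network must be to guarantee it for a given $\tau<1/2$.

## III. Main results

Define
$$\tau^*(W):=\max_{A,B}\ \min\big\{\operatorname{Med}(\mathbf h^{A,B}),\ 1-\operatorname{Med}(\mathbf h^{A,B})\big\}\in[0,\tfrac12], \tag{5}$$
where $A,B$ range over disjoint nonempty subsets of $\mathcal V$. Our first result identifies this number as the consensus threshold.

**Theorem 1.** *Let Assumption 1 hold, and let $\theta_i,\tau\in(0,1)$. Then $(W,\tau)$ guarantees consensus if and only if*
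$$\tau>\tau^*(W)\quad\text{or}\quad\tau\ge\tfrac12 .$$
*In that case, $d(s)$ tends to zero exponentially, uniformly over $\mathbf x(0)\in[0,1]^n$. If $\tau<\tau^*(W)$, consensus fails on a subset of $[0,1]^n$ of positive measure.*

*Proof.* Write $\tau^*=\tau^*(W)$. We begin with a static estimate.

*Claim 1.* If $\mathbf z$ is nonconstant and harmonic outside a nonempty set $U$, then
$$\min_{i\in U}|z_i-\operatorname{Med}(\mathbf z)|\le\tau^*d(\mathbf z).$$

Normalize $\min_i z_i=0$ and $\max_i z_i=1$. Let $\nu=\operatorname{Med}(\mathbf z)$, and let $g$ be the minimum in the claim. We may assume $g>0$. Let $A$ and $B$ consist of the agents of $U$ below and above $\nu$. By (1), both $0$ and $1$ are attained on $U$. Hence $A,B$ are nonempty and $g\le\nu\le1-g$. With $\mathbf h=\mathbf h^{A,B}$, the inequalities
$$(\nu+g)\mathbf h\le\mathbf z\le(\nu-g)\mathbf 1+(1-\nu+g)\mathbf h$$
hold on $U$, and therefore everywhere by (1). Taking medians, with $m=\operatorname{Med}(\mathbf h)$, gives
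$$g\le(\nu+g)(1-m)\le1-m,\qquad g\le(1-\nu+g)m\le m.$$
This proves Claim 1.

Call an event *two-sided* if there are intransigent agents both above and below the vote. Put
$$\beta:=1-\max_i\theta_i,\qquad \omega:=\min_{w_{ij}>0}w_{ij},\qquad \eta:=(\beta\omega)^{n-1}\min_i\theta_i .$$

*Step 1: an event that is not two-sided contracts the opinions.* This is the path estimate of [7]. By reflection, assume that no intransigent agent is below the vote. The set
$$T:=\{j:x_j(s)\ge\min_i x_i(s)+\tau d(s)\}$$
is nonempty and contains every intransigent agent. From any $i$, follow a shortest sequence of neighbours to some $j\in T$. All agents before $j$ compromise, so (4) gives $P_{ij}(s)\ge\eta$. The smallest opinion thus rises by at least $\eta\tau d(s)$, and
$$d(s+1)\le(1-\eta\tau)d(s). \tag{6}$$
If $\tau\ge1/2$, no event is two-sided, and (6) proves sufficiency.

*Step 2: if $\tau>\tau^*$, runs of two-sided events have bounded length.* Let $H\ge1$ be the largest expected hitting time between two agents for the chain $W$. Put $\lambda:=1-\beta/H$, and choose an integer $K\ge2$ with
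$$H\lambda^{K-1}<\tau-\tau^*.$$

Suppose that $J$ is an interval of $K^n$ two-sided events. For any interval $J'$, let $U(J')$ be the set of agents that are intransigent throughout $J'$. In a two-sided event, an agent with the largest or smallest opinion is intransigent and remains extreme. Hence $U(J)$ contains two agents with different opinions.

Divide $J$ into $K$ equal consecutive blocks. If some block $J'$ has $U(J')\supsetneq U(J)$, replace $J$ by $J'$ and repeat. There are at most $n-2$ replacements. We end with an interval $J$ such that every agent outside $U:=U(J)$ compromises at least once in each of its $K$ blocks.

Let $\mathbf z\in[0,1]^n$ be the harmonic extension of the opinions held on $U$ during $J$. It is nonconstant. Put $\mathbf e(s):=\mathbf x(s)-\mathbf z$. We estimate it in a weighted maximum norm, as is usual for asynchronous iterations [17]. Let $v_i$ be the expected hitting time of $U$ from $i$. For $i\notin U$,
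$$1\le v_i\le H,\qquad \sum_jw_{ij}v_j=v_i-1\le(1-1/H)v_i.$$
Set $E(s):=\max_{i\notin U}|e_i(s)|/v_i\le1$, with $E(s):=0$ if $U=\mathcal V$. For $s\in J$ and $i\notin U$, equation (3) yields
$$\frac{|e_i(s+1)|}{v_i}\le\theta_i(s)\frac{|e_i(s)|}{v_i}+(1-\theta_i(s))\Big(1-\frac1H\Big)E(s+1). \tag{7}$$
Applying (7) to an agent attaining $E(s+1)$ shows that $E(s+1)\le E(s)$.

Let $E_0$ be the value of $E$ at the start of a block. Once $i$ compromises in that block, (7) gives $|e_i|/v_i\le\lambda E_0$. This bound persists, since $1-1/H\le\lambda$. Each block therefore multiplies $E$ by at most $\lambda$.

At the first event $s$ of the last block, we obtain $\|\mathbf e(s)\|_\infty\le H\lambda^{K-1}$. Every $i\in U$ is intransigent at that event and has $z_i=x_i(s)$, so
$$|z_i-\operatorname{Med}(\mathbf z)|>\tau-H\lambda^{K-1}>\tau^*.$$
This contradicts Claim 1. Together with (6), we conclude that
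$$d(s)\le(1-\eta\tau)^{\lfloor s/K^n\rfloor}d(0).$$

*Step 3: necessity.* Let $\mathbf h=\mathbf h^{A,B}$ attain (5). Exchanging $A$ and $B$ if needed, assume $\operatorname{Med}(\mathbf h)=\tau^*$. By (3), $P(s)\mathbf h=\mathbf h$ whenever all agents of $A\cup B$ are intransigent.

Suppose that $\tau<\tau^*$, and take $0<\varepsilon<(\tau^*-\tau)/2$. If $\|\mathbf x(s)-\mathbf h\|_\infty\le\varepsilon$, all agents of $A\cup B$ are intransigent, and the same bound holds at $s+1$. No initial vector this close to $\mathbf h$ leads to consensus.

It remains to treat $\tau=\tau^*<1/2$. Here $n$ is odd, since otherwise two halves $A,B$ would give $\tau^*=1/2$. Take $0<\varepsilon<1-2\tau$, and obtain $\mathbf x(0)$ from $\mathbf h$ by adding $\varepsilon$ to every entry equal to $\tau$. We show by induction that
$$\mathbf h\le\mathbf x(s)\le\mathbf h+\varepsilon\mathbf 1,\qquad x_i(s)>\tau\ \text{ whenever }h_i=\tau,$$
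and that $\mathbf x(s)=\mathbf h$ on $A\cup B$. These properties imply $\tau<\mu(s)\le\tau+\varepsilon<1-\tau$, so all agents of $A\cup B$ are intransigent. They then pass to $s+1$, because $P(s)$ fixes $\mathbf h$ and is stochastic with a positive diagonal. Thus consensus fails. ∎

Theorem 1 replaces the sufficient condition $\tau\ge d(0)/2$ of [7] by one that is optimal for each network: $\tau>\tau^*(W)\,d(0)$ also suffices, and no smaller constant does. We next examine the extreme values of $\tau^*$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $n$ is even, then $\tau^*(W)=1/2$.*

*(b) $\tau^*(W)=0$ if and only if $n$ is odd and the graph, ignoring self-loops, is a directed cycle.*

*(c) Every agent $i$ has a neighbour $j$ with $w_{ij}\ge(1-2\tau^*(W))(1-w_{ii})$.*

*(d) If $W$ is undirected, then $\tau^*(W)\ge1/(1+\kappa(W))$. In particular, equal edge weights give $\tau^*(W)=1/2$.*

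*Proof.* For even $n$, take two halves as $A$ and $B$. This proves (a) and the even case of the other statements. Now let $n=2k+1$. If $\mathcal V\setminus\{i\}$ is divided into sets $A,B$ of size $k$, then
$$\operatorname{Med}(\mathbf h^{A,B})=h_i^{A,B}=\sum_{j\in B}\frac{w_{ij}}{1-w_{ii}}. \tag{8}$$

(b) On a directed cycle, every entry of every $\mathbf h^{A,B}$ is $0$ or $1$, and so is the median. In any other strongly connected graph, some agent has two neighbours. Placing them on different sides makes (8) lie in $(0,1)$.

(c) Sort the numbers $w_{ij}/(1-w_{ii})$, $j\ne i$, in decreasing order and assign the agents alternately to $A$ and $B$. The two sums differ by at most the largest number $p$. Hence $\tau^*(W)\ge(1-p)/2$.

(d) The degrees, ignoring self-loops, have an even sum. Since $n$ is odd, some agent has an even number of neighbours. Divide them equally between $A$ and $B$. Then (8) lies between $1/(1+\kappa(W))$ and $\kappa(W)/(1+\kappa(W))$. ∎

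Part (d) is exact for a path of three agents, where any imbalance between the two edges lowers the threshold. Large undirected networks need far more imbalance. For $0<\tau<1/2$, define
$$\alpha_-(\tau):=\log_2\max\Big\{\frac1{2\tau(1-\tau)},\ \frac{(1-\tau)^2}{\tau}\Big\}>1 .$$

**Theorem 3.** *Fix $\tau\in(0,1/2)$ and $\alpha<\alpha_-(\tau)$. There is $n_0=n_0(\tau,\alpha)$ with the following property. If $W$ is a connected undirected network with $n\ge n_0$ agents and $(W,\tau)$ guarantees consensus, then*
$$\kappa(W)\ge n^{\alpha}.$$
*If $W$ is moreover symmetric, then $1-\lambda_2(W)\le n^{-1-\alpha}$.*

*Proof.* Put $\delta:=1-2\tau$, and call a number *balanced* if it lies in $(\tau,1-\tau)$. By Theorems 1 and 2, $n=2k+1$ is odd and
$$\text{no vector }\mathbf h^{A,B}\text{ has a balanced median.} \tag{9}$$
Choose $\varepsilon>0$ such that $t:=\tau+\varepsilon<1/2$ and $\alpha_-(t)>\alpha$, and put $\sigma:=1-2t$. Distances refer to the metric $R$, and constants do not depend on $n$ or $W$.

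Steps 1–3 find a positive fraction of the agents among which no triangle is nearly isosceles. Steps 4 and 5 show that this forces a wide range of distances, and hence of weights.

*Step 1: a packing bound.* For each $\Lambda\ge1$, there is $N(\Lambda)$, depending also on $\tau$, such that any set with all pairwise distances in an interval $[r,\Lambda r]$, $r>0$, has at most $N(\Lambda)$ agents.

Fix an integer $\ell>4/\delta$. Colour each pair in the set by $\lfloor\log_{1+\delta/2}(R/r)\rfloor$, where $R$ is its distance. If the set is large enough, Ramsey's theorem gives a subset $Q$ of $2\ell$ agents whose pairwise distances differ by a factor of at most $1+\delta/2$. By Lemma 1(a), $|h_v^{a,b}-\frac12|\le\delta/4$ for distinct $a,b,v\in Q$. Applying (1) with $U=Q$, we obtain for every $j\in\mathcal V$
$$\Big|h_j^{a,b}-\frac12\Big|\le\frac\delta4+\frac{\pi_j^Q(a)+\pi_j^Q(b)}2 .$$

Split $Q$ into $\ell$ pairs. One pair $a,b$ satisfies $\sum_j(\pi_j^Q(a)+\pi_j^Q(b))\le n/\ell$. At most $2n/(\ell\delta)<n/2$ agents then have $\pi_j^Q(a)+\pi_j^Q(b)\ge\delta/2$. All other entries of $\mathbf h^{a,b}$ are balanced, which contradicts (9).

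By taking a maximal $r$-separated subset, we deduce that a set of diameter at most $\Lambda r$ is covered by at most $N(\Lambda)$ balls of radius $r$ centred in that set.

*Step 2: an escape bound.* With $\Gamma:=8N(8)$,
$$\operatorname{Cap}\big(a,\mathcal V\setminus\mathcal B(a,r)\big)\le\Gamma/r. \tag{10}$$

We use a covering argument familiar from strongly recurrent graphs [18]. For $j\ge0$, cover the shell $\{z:2^jr\le R(a,z)<2^{j+1}r\}$ by at most $N(8)$ balls of radius $2^{j-1}r$ centred in it. On such a ball with centre $z$, Lemma 1(a) gives $\mathbf h^{a,z}\ge1/2$. The test vector $\min\{2\mathbf h^{a,z},\mathbf 1\}$ bounds the capacity between $a$ and the ball by $4/R(a,z)\le4/(2^jr)$. Summing with Lemma 1(b) proves (10).

*Step 3: from medians to individual agents.* Assume $n\ge5/\delta$. Let $r>0$ be the smallest radius for which some closed ball contains more than $\delta n/5$ agents. Then
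$$|\mathcal B(a,r)|\le\delta n/5\quad\text{for every }a.$$
Put $\zeta:=\min\{1/2,\varepsilon^2/(2\Gamma)\}$. Covering the closed ball as in Step 1 gives an agent $o$ such that $S:=\mathcal B(o,\zeta r)$ satisfies
$$|S|\ge\frac{\delta n}{5N(2/\zeta)}. \tag{11}$$
We claim that
$$|R(i,a)-R(i,b)|\ge\sigma R(a,b)\qquad\text{for all }i,a,b\in S. \tag{12}$$

Suppose not. Then $i,a,b$ are distinct, and $h_i^{a,b}\in(t,1-t)$ by Lemma 1(a). All three agents belong to $M:=\mathcal B(a,r)$. Let $Z:=\mathcal V\setminus M$. By Lemma 1(c) and (10), the chain started at $i$ reaches $Z$ before $a$ with probability
$$h_i^{a,Z}\le\sqrt{2\zeta\Gamma}\le\varepsilon .$$

For $Y\subseteq Z$, put
$$\mathbf g^Y:=\mathbf h^{\{a\}\cup(Z\setminus Y),\ \{b\}\cup Y}.$$
The events defining $g_i^Y$ and $h_i^{a,b}$ agree unless the chain reaches $Z$ before $\{a,b\}$. Hence $|g_i^Y-h_i^{a,b}|\le\varepsilon$, and $g_i^Y$ is balanced for every $Y$.

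Let $Y_0$ consist of those $z\in Z$ for which $\pi_j^{Z\cup\{a,b\}}(z)\ge\delta$ for some $j\in M$. Each $j$ contributes at most $1/\delta$ such agents, so $|Y_0|\le n/5$. The vector $\mathbf g^{Y_0}$ vanishes outside $M\cup Y_0$, so its median is $0$. The median of $\mathbf g^Z$ is $1$.

Starting from $Y_0$, add the remaining agents of $Z$ one at a time. By (9), some addition $Y'=Y\cup\{z\}$ moves the median from at most $\tau$ to at least $1-\tau$. The sets
$$\{j:g_j^Y\le\tau\}\quad\text{and}\quad\{j:g_j^{Y'}\ge1-\tau\}$$
each have at least $k+1$ members, and neither contains $i$. They therefore share at least two members. Let $j\ne z$ be one of them. By (1),
$$\pi_j^{Z\cup\{a,b\}}(z)=g_j^{Y'}-g_j^Y\ge\delta.$$
This is impossible for $j\in Z\setminus\{z\}$, where the left side is zero. It is also impossible for $j\in M$, since $z\notin Y_0$. This proves (12).

*Step 4: the range of distances in $S$.* Take $n$ large enough that $|S|\ge2$, and let $r_0$ be the smallest distance between distinct agents. We prove that
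$$\operatorname{diam}S\ge\gamma\, r_0\,|S|^{\alpha_-(t)} \tag{13}$$
for some $\gamma=\gamma(t)>0$.

First, for distinct $a,b\in S$,
$$\text{every sequence in }S\text{ from }a\text{ to }b\text{ has a step of length at least }\sigma R(a,b). \tag{14}$$
Indeed, $u\mapsto R(u,a)-R(u,b)$ is $2$-Lipschitz and changes sign along the sequence, while its absolute value is at least $\sigma R(a,b)$ by (12). We now treat the two terms in $\alpha_-(t)$ separately.

*First term.* Let $\alpha_1:=\log_2\frac1{2t(1-t)}>1$, so that $2^{1-\alpha_1}=1-\sigma^2$. The function $f(u):=R(o,u)$ satisfies
$$\sigma R(u,v)\le|f(u)-f(v)|\le R(u,v)\qquad(u,v\in S).$$
For nonempty $T\subseteq S$, put $L(T):=\max_Tf-\min_Tf$. If $|T|\ge2$, list $T$ in increasing order of $f$. By (14), two consecutive values differ by at least $\sigma^2L(T)$. Cutting there splits $T$ into $T_1,T_2$ with
$$L(T_1)+L(T_2)\le2^{1-\alpha_1}L(T). \tag{15}$$

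Choose $m_0\ge3$ with $(1-1/m_0)^{\alpha_1}\ge2^{1-\alpha_1}$, and put $\gamma_1:=\sigma m_0^{-\alpha_1}$. We show by induction that $L(T)\ge\gamma_1r_0|T|^{\alpha_1}$ for $|T|\ge2$.

For $|T|\le m_0$, this follows from $L(T)\ge\sigma r_0$. For larger $T$, the induction hypothesis makes the left side of (15) at least $\gamma_1r_02^{1-\alpha_1}|T|^{\alpha_1}$. This follows from convexity if both parts have at least two members, and from the choice of $m_0$ if one is a singleton. The induction is complete, and $\operatorname{diam}S\ge L(S)\ge\gamma_1r_0|S|^{\alpha_1}$.

*Second term.* Put $\rho:=t/(1-t)^2$. Only the case $\rho<1$ is relevant. Let $T\subseteq S$ have diameter $D=R(a,b)>0$, with $a,b\in T$. Split $T$ according to which of $a,b$ is closer; (12) excludes ties. If $i$ is closer to $a$, two applications of (12) give
$$R(i,b)-R(i,a)\ge\sigma D,\qquad D-R(i,b)\ge\sigma R(i,a).$$
Thus $R(i,a)\le\frac{1-\sigma}{1+\sigma}D$.

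Now let $i,j$ both be closer to $a$, with $R(j,a)\le R(i,a)$. Adding $\sigma R(i,j)\le R(i,a)-R(j,a)$ to $R(i,j)\le R(i,a)+R(j,a)$ yields
$$R(i,j)\le\frac{2R(i,a)}{1+\sigma}\le\frac{2(1-\sigma)}{(1+\sigma)^2}D=\rho D .$$
By symmetry, both parts have diameter at most $\rho D$. Starting from $S$, keep the larger part $\lfloor\log_2|S|\rfloor-1$ times. At least two agents remain, so $\operatorname{diam}S\ge\rho^2r_0|S|^{\log_2(1/\rho)}$. This proves (13).

*Step 5: weights and spectral gap.* By (11) and (13), there is a constant $\gamma'>0$ with
$$2\zeta r\ge\gamma' r_0\,n^{\alpha_-(t)}. \tag{16}$$
Theorem 2(c) gives $\sum_{j\ne u}c_{uj}\le c_{\max}/\delta$ for every $u$. Hence $r_0\ge\delta/c_{\max}$ by Lemma 1(d).

Follow a path in the graph from $o$ until it first leaves $S$, and let $b$ be its last agent in $S$. Each step has length at most $1/c_{\min}$. By (14), $R(o,b)\le1/(\sigma c_{\min})$, and so $\zeta r\le2/(\sigma c_{\min})$. Substituting in (16),
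$$\kappa(W)\ge\tfrac14\gamma'\delta\sigma\,n^{\alpha_-(t)}.$$

If $W$ is symmetric, Lemma 1(d) gives $r_0\ge1$, so $r\ge\gamma'n^{\alpha_-(t)}$. Take $Z=\mathcal V\setminus\mathcal B(o,r)$ and $\mathbf f=\mathbf h^{o,Z}$. By (10), $\mathcal E(\mathbf f)\le\Gamma/r$, and Lemma 1(c) gives $\mathbf f\le\varepsilon<1/2$ on $S$. Also, $\mathbf f=1$ on $Z$ and $|Z|\ge|S|$. Pairing the agents of $S$ with distinct agents of $Z$ shows that $\sum_i(f_i-\bar f)^2\ge|S|/8$. By (2),
$$1-\lambda_2(W)\le\frac{8\Gamma}{r|S|}=O\big(n^{-1-\alpha_-(t)}\big).$$
Since $\alpha_-(t)>\alpha$, both assertions follow for large $n$. ∎

**Remark 1.** The unweighted path has a spectral gap of order $n^{-2}$. By Theorem 3, every family of symmetric networks with a gap of at least this order has $\tau^*(W)\to1/2$. Large symmetric networks that average quickly therefore save almost no tolerance.

We now show that the exponent in Theorem 3 is asymptotically optimal at both ends of the range of $\tau$.

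**Theorem 4.** *There is a function $\alpha_+$ on $(0,1/2)$, with*
$$\alpha_+(\tau)\le\log_2(1+1/\tau)\quad\text{and}\quad\lim_{\tau\uparrow1/2}\alpha_+(\tau)=1,$$
*for which the following holds. For every $\tau\in(0,1/2)$ and every odd $n\ge3$, there is a symmetric $W$, whose graph is a path with self-loops, such that $(W,\tau)$ guarantees consensus and*
$$\kappa(W)\le Cn^{\alpha_+(\tau)},\qquad1-\lambda_2(W)\ge C^{-1}n^{-1-\alpha_+(\tau)}.$$
*The constant $C$ depends only on $\tau$.*

*Proof.* Let $F$ be a finite set of at least two nonnegative integers, and let $q\ge1+\max F$ be real. Put $L:=\lceil\log n/\log|F|\rceil$. Choose $p_1<\dots<p_n$ among the numbers
$$\sum_{\ell=0}^{L-1}\xi_\ell\, q^\ell,\qquad\xi_\ell\in F.$$
These numbers lie in $[0,q^L]$, and different digit strings give numbers at least $1$ apart. Set
$$w_{i,i+1}=w_{i+1,i}=\frac1{2(p_{i+1}-p_i)},$$
and place the remaining mass of each row on the diagonal.

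Then $\kappa(W)\le q^L\le q\,n^{\log q/\log|F|}$. All resistances are at most $2q^L$, so Lemma 1(c) and (2) give $1-\lambda_2(W)\ge1/(2nq^L)$.

Each $\mathbf h^{A,B}$ is affine in $p_i$ between consecutive members of $A\cup B$, and constant beyond the outermost ones. Since $n$ is odd, its median is one of its entries. Hence
$$\tau^*(W)\le\max_{a<i<b}\frac{\min\{p_i-p_a,\ p_b-p_i\}}{p_b-p_a}. \tag{17}$$
Given $a<i<b$, let $\ell$ be the highest position at which the three digits are not all equal. We subtract the common higher digits and consider two choices of $F$ and $q$.

*Case 1: $F=\{0,1\}$ and $q=1+1/\tau$.* After complementing the digits and exchanging $a,b$ if necessary, $p_a$ and $p_i$ have digit $0$ at position $\ell$, and $p_b$ has digit $1$. Then
$$\frac{p_i-p_a}{p_b-p_a}\le\frac{p_i}{p_b}<\frac1{q-1}=\tau.$$
Thus $\tau^*(W)<\tau$, with exponent $\log_2(1+1/\tau)$.

*Case 2: $\tau>3/8$.* Let $N\ge2$ be the largest integer with $1/(4N)>1/2-\tau$. Let $F$ be a largest subset of $\{0,\dots,N-1\}$ in which $x+y=2z$ implies $x=y=z$. Behrend's theorem [15] gives $|F|=N^{1-o(1)}$ as $N\to\infty$. Following the digit construction of [13], take $q=4N$.

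In $p_a+p_b-2p_i$, position $\ell$ contributes a nonzero integer multiple of $q^\ell$. The lower positions contribute at most $2(N-1)q^\ell/(q-1)\le q^\ell/2$ in absolute value. Since $p_b-p_a\le Nq^\ell$,
$$\Big|\frac{p_i-p_a}{p_b-p_a}-\frac12\Big|=\frac{|p_a+p_b-2p_i|}{2(p_b-p_a)}\ge\frac1{4N}.$$
By (17), $\tau^*(W)<\tau$. The exponent $\log(4N)/\log|F|$ tends to $1$ as $\tau\uparrow1/2$.

Let $\alpha_+(\tau)$ be the smaller of the available exponents, and apply Theorem 1. ∎

The network in Case 1 is a hierarchy of bilateral talks. Agents form strongly tied pairs, pairs are joined by weaker ties, and so on. Together, Theorems 3 and 4 quantify what a given weight ratio can achieve.

**Corollary 1.** *For $\alpha\ge0$, let $\tau_n(\alpha)$ be the infimum of $\tau^*(W)$ over connected undirected networks with $n$ agents and $\kappa(W)\le n^\alpha$. Let $n\to\infty$ through odd values. If $\alpha\le1$, then $\tau_n(\alpha)\to1/2$. If $\alpha>1$, then $\limsup\tau_n(\alpha)<1/2$ and*
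$$\frac1{2^\alpha+2}\le\liminf\tau_n(\alpha)\le\limsup\tau_n(\alpha)\le\frac1{2^\alpha-1}.$$

*Proof.* Theorems 1 and 3 give $\liminf\tau_n(\alpha)\ge\tau$ whenever $\alpha_-(\tau)>\alpha$. If $\alpha\le1$, this holds for every $\tau<1/2$. For any $\alpha$, it holds at $\tau=1/(2^\alpha+2)$, because $(1-\tau)^2/\tau>1/\tau-2$.

Theorems 1 and 4 give $\limsup\tau_n(\alpha)\le\tau$ whenever $\alpha_+(\tau)<\alpha$. If $\alpha>1$, this holds for $\tau$ close enough to $1/2$. It also holds whenever $1/(2^\alpha-1)<\tau<1/2$. ∎

Formula (5) involves exponentially many pairs of sets. Our last result shows that, unless $\mathrm P=\mathrm{NP}$, it cannot be replaced by a polynomial-time test.

**Theorem 5.** *Given rational $W$ satisfying Assumption 1 and rational $\tau\in(0,1)$, deciding whether $(W,\tau)$ guarantees consensus is coNP-complete. This remains true for undirected stars.*

*Proof.* By Theorem 1, a negative answer is certified by $\tau<1/2$ and a pair $A,B$ with $\operatorname{Med}(\mathbf h^{A,B})\in[\tau,1-\tau]$. The certificate is checked by solving a linear system.

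For hardness, we use the following NP-complete problem [19]: given positive integers $a_1,\dots,a_m$, decide whether two disjoint nonempty index sets have equal sums. Let $\Sigma:=a_1+\dots+a_m$, and append $a_{m+j}:=2^j\Sigma$ for $j=1,\dots,m$. This creates no new solution, since a nonempty signed sum of the appended numbers is a nonzero multiple of $2\Sigma$.

Take the star whose $2m$ edges have these weights. Let $T$ be their total, and set $\tau:=\frac12-\frac1{4T}$. If the centre belongs to $A\cup B$, every entry of $\mathbf h^{A,B}$ is $0$ or $1$. Otherwise, all entries outside $A\cup B$ equal
$$\sum_{j\in B}a_j\Big/\sum_{j\in A\cup B}a_j .$$

A solution $A,B$ has $|A|,|B|\le m$, so it gives median $1/2$ and $\tau^*(W)>\tau$. If there is no solution, every entry of every $\mathbf h^{A,B}$ is at least $1/(2T)$ from $1/2$, and $\tau^*(W)<\tau$. Hence consensus is guaranteed exactly when there is no solution. ∎

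## IV. Conclusion

For every strongly connected network, we determined the acceptance thresholds that guarantee consensus in the concatenated FJ model with voting feedback. Lowering the threshold below half the opinion range requires an odd number of agents, and on an odd directed cycle any positive threshold suffices. On large undirected networks, a fixed improvement requires a superlinear weight ratio, and every exponent above one permits some improvement. The optimal exponent tends to $1$ as $\tau\uparrow1/2$ and equals $\log_2(1/\tau)+O(\tau)$ as $\tau\downarrow0$. Its exact value for a fixed $\tau$ remains open, as does the trade-off between threshold and mixing speed on directed networks.
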